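# Exact Conditions for the Consistency of Feature Sensitive Curve Registration

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Bhaumik, Srivastava and Sengupta proposed to register two noisy functional data sets by maximizing a kernel measure of alignment, with a time bandwidth $h_1$ and a response bandwidth $h_2$. We determine when this estimator is consistent. Among vanishing bandwidths with $n^2h_1h_2\to\infty$, it is consistent for all admissible models if and only if $nh_1/\log n\to\infty$ and $n^2h_1^2h_2\to\infty$. The second condition is missing from the existing consistency theorems, which fail without it. The common curve may be any continuous function that is nowhere constant, and the errors may be skewed or multimodal. When the two records cover the same period, the search may extend over all monotone functions. We also obtain rates of convergence, and show that a corrected measure of alignment attains the minimax rate up to a logarithm.

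## 1. Introduction

Two records of the same quantity are often made against different clocks. Registration is the estimation of the transformation that carries one clock to the other. With only two records there is no averaging over individuals, so accuracy must come from the number of observations in each record. The carbon dioxide series from the Vostok and EPICA ice cores are an example. Their most informative features are sharp peaks, at which differentiability is not a reasonable assumption.

Most large sample theory for registration concerns regular curves. Wang and Gasser (1997) proved asymptotic normality of dynamic time warping applied to smoothed curves and their derivatives. Chen and Müller (2022) obtained uniform rates for smooth trajectories and linear spline transformations. Chakraborty and Panaretos (2021) treated samples of curves with amplitude variation of rank one. Wu (2026) proved identifiability for piecewise strictly monotone curves and gave a noise-free theory for penalized estimators.

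Bhaumik et al. (2015) considered the model
$$y_1(t)=m(t)+\epsilon_1(t),\qquad y_2(s)=m(g_0(s))+\epsilon_2(s),$$
in which $m$ need not be differentiable, and estimated $g_0$ by maximizing a measure of alignment. Their main result, Theorem 3.6, asserts consistency under the following conditions:

- The function $m$ is continuous, with finite level sets on bounded intervals.
- The error densities are symmetric and strictly unimodal.
- The search class is compact, and each member agrees with $g_0$ somewhere.
- The bandwidths vanish, with $nh_1\to\infty$ and $nh_2\to\infty$.

The revised version (Bhaumik et al., 2017) uses the bandwidth condition $n^2h_1h_2^2\to\infty$ instead. Neither version gives a rate. To our knowledge these are the strongest existing statements about the estimator.

Section 2 recalls the estimator. In Section 3 we weaken the conditions on the curve, the errors and the search class, and replace the bandwidth condition by one that is necessary and sufficient. This admits bandwidths that both earlier theorems exclude. It also shows that both theorems are false for some bandwidths that they allow.

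The main tool is a maximal inequality over all monotone functions. Its proof sorts cells by size, as in the theory of greedy lattice animals (Cox et al., 1993; Martin, 2002). One of the counterexamples adapts the construction of long increasing chains by Hammersley (1972).

Rates of convergence are derived in Section 4, and Section 5 contains concluding remarks. All proofs are in the Appendix.

## 2. Model and Methodology

We observe
$$Y_i=m(t_i)+\epsilon_{1i}\quad(i\le n_1),\qquad Y'_j=m(g_0(s_j))+\epsilon_{2j}\quad(j\le n_2),$$
together with the times $t_i\in[a,b]$ and $s_j\in[c,d]$. The function $m$ is continuous, $g_0$ is continuous and strictly increasing, and $n=n_1+n_2$. Only the values of $m$ on a compact interval matter, so we take $m$ bounded and uniformly continuous on $\mathbb R$.

For probability densities $K_1,K_2$, put
$$N_n(g)=\frac1{n_1n_2h_1h_2}\sum_{i,j}K_1\Big(\frac{t_i-g(s_j)}{h_1}\Big)K_2\Big(\frac{Y_i-Y_j'}{h_2}\Big),$$
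$$D_n(g)=\frac1{n_1n_2h_1}\sum_{i,j}K_1\Big(\frac{t_i-g(s_j)}{h_1}\Big).$$
The measure of alignment of Bhaumik et al. (2015) is $L_n=N_n/D_n$, with $0/0=0$. Given a class $\mathbb G$ containing $g_0$, let $\hat g_n$ be any member of $\mathbb G$ with
$$L_n(\hat g_n)\ge\sup_{g\in\mathbb G}L_n(g)-1/n .$$
Exact maximizers are included whenever they exist.

The following heuristic explains the role of the bandwidths. About $n^2h_2$ pairs $(i,j)$ have responses within $h_2$ of each other. Plot these pairs at the points $(s_j,t_i)$. About $n^2h_1h_2$ of them lie within $h_1$ of the graph of $g_0$. An increasing curve chosen after seeing the data can pass through about $n\sqrt{h_2}$ of them, whether or not it is near $g_0$. The first count dominates the second exactly when
$$\lambda_n=n^2h_1^2h_2$$
tends to infinity. A separate difficulty arises when $nh_1=O(\log n)$. The first sample then has short stretches with unusually small errors, and a nearly flat curve can dwell on them.

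## 3. Consistency

Let the times and errors be mutually independent random samples from densities $f_1,f_2,f_{\epsilon_1},f_{\epsilon_2}$. Write $\|\cdot\|$ for the supremum norm and $S_g=\{s\in[c,d]:g(s)\in[a,b]\}$. We suppose that $S_{g_0}$ has non-empty interior. The data do not identify $g_0$ outside this set.

As in Bhaumik et al. (2015), let $\mathbb G_0$ consist of the continuous, strictly increasing $g$ for which $S_g$ has non-empty interior and $g=g_0$ at some point of $S_g\cap S_{g_0}$. We call $m$ *nowhere constant* on an interval if it is constant on no non-degenerate subinterval. This is the exact condition for identifiability.

**Theorem 3.1.** *Suppose that $m$ is nowhere constant on $g_0(S_{g_0})$.*

*(a) If $g\in\mathbb G_0$ and $m\circ g=m\circ g_0$ on $S_g\cap S_{g_0}$, then $S_g=S_{g_0}$ and $g=g_0$ on this set.*

*(b) If $g_0([c,d])=[a,b]$, $g:[c,d]\to[a,b]$ is non-decreasing, and $m\circ g=m\circ g_0$ almost everywhere, then $g=g_0$ on $(c,d)$.*

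*Conversely, if $m$ is constant on a non-degenerate subinterval of $g_0(S_{g_0})$, then $g_0$ is not identifiable on $S_{g_0}$ within $\mathbb G_0$.*

We next control the measure of alignment uniformly, under the following assumptions.

**Assumption 1.** The four densities are bounded by a constant $M_f$. The density $f_1$ is continuous and positive on $(a,b)$, and $f_2$ is positive on $(c,d)$.

**Assumption 2.** The kernel $K_1$ is Lipschitz and $K_1(0)>0$. There is a bounded, non-increasing, integrable function $H$ on $[0,\infty)$ such that $K_1(z)$, $K_2(z)$ and, almost everywhere, $|K_1'(z)|$ are at most $H(|z|)$.

The tail envelope $H$ has no counterpart in the earlier papers. It exists for the Gaussian, Laplace, Cauchy, triangular, Epanechnikov and biweight kernels.

**Assumption 3.** For some $\xi>0$, we have $\xi\le n_1/n\le1-\xi$.

For $\beta\ge0$, let $\mathbb M_\beta$ be the class of real functions on $[c,d]$ with $g(s')-g(s)\ge\beta(s'-s)$ whenever $s<s'$. Thus $\mathbb M_0$ consists of all non-decreasing functions. Put
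$$\rho_n=\sqrt{\frac{\log n}{nh_1}}+\sqrt{\frac{\log(2\lambda_n)}{\lambda_n}} .$$

**Theorem 3.2.** *Let Assumptions 1–3 hold, with $h_1,h_2\le1$, and let $\beta>0$.*

*(a) If $nh_1\ge\log n$ and $\lambda_n\ge1$, then*
$$E\sup_{g\in\mathbb M_0}\big\{|N_n(g)-EN_n(g)|+|D_n(g)-ED_n(g)|\big\}\le C\rho_n .$$

*(b) If $\lambda_n\ge1$, then $E\sup_{g\in\mathbb M_\beta}N_n(g)\le C$.*

*(c) Uniformly over $\mathbb M_\beta$, we have $D_n-ED_n\overset P\to0$ if $nh_1\to\infty$. Likewise, $N_n-EN_n\overset P\to0$ if $\lambda_n\to\infty$ and $f_{\epsilon_2}$ is uniformly continuous.*

*The constant $C$ depends only on $M_f$, $H$, $\xi$, $b-a$ and, in (b), $\beta$.*

Consistency requires three further assumptions.

**Assumption 4.** The bandwidths satisfy $h_1\to0$, $h_2\to0$ and $n^2h_1h_2\to\infty$.

This says that the expected number of pairs contributing to $N_n(g_0)$ diverges. It follows from the bandwidth condition of either earlier paper.

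**Assumption 5.** The function $m$ is nowhere constant on $g_0(S_{g_0})$. The density $q$ of $\epsilon_{11}-\epsilon_{21}$ satisfies $q(u)<q(0)$ for all $u\ne0$.

The density $q$ is uniformly continuous, being a convolution of square integrable functions. When it is even,
$$q(0)-q(u)=\frac12\int\{f_{\epsilon_1}(v+u)-f_{\epsilon_1}(v)\}\{f_{\epsilon_2}(v+u)-f_{\epsilon_2}(v)\}\,dv. \tag{3.1}$$
Hence the condition on $q$ holds for symmetric, strictly unimodal errors. It also holds whenever the two samples have the same error density, whatever its shape or tails.

**Assumption 6.** One of the following holds.

(i) The class $\mathbb G$ is a compact subset of $\mathbb G_0$ in the supremum norm.

(ii) We have $g_0([c,d])=[a,b]$ and $\inf_{(a,b)}f_1>0$, and $\mathbb G$ is any class of non-decreasing maps from $[c,d]$ into $[a,b]$.

Case (i) is the earlier setting. Case (ii) needs neither compactness nor a point of agreement with $g_0$.

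**Theorem 3.3.** *Let Assumptions 1–6 hold. If*
$$\frac{nh_1}{\log n}\to\infty\qquad\text{and}\qquad n^2h_1^2h_2\to\infty, \tag{3.2}$$
*then $\sup_{s\in S_{g_0}}|\hat g_n(s)-g_0(s)|\overset P\to0$. The first condition in (3.2) may be dropped if $\mathbb G\subset\mathbb M_\beta$ for some $\beta>0$ and $f_{\epsilon_2}$ is uniformly continuous.*

We now show that neither condition can be weakened. In both examples below, $g_0$ is the identity, the errors are standard normal, and $f_1=f_2$ is continuous on $\mathbb R$.

**Theorem 3.4.** *Let Assumptions 2–4 hold, and take limits along a subsequence.*

*(a) Suppose that $nh_1\to\infty$ and $\lambda_n=O(1)$. Let $\mathbb G$ consist of the maps of $[0,1]$ onto itself with all difference quotients in $[1/2,2]$, and let $m$ be any continuous function. There is $\delta>0$ such that, for every $\varepsilon>0$, some design satisfying Assumption 1 gives*
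$$\liminf P(\|\hat g_n-g_0\|>\delta)\ge1-\varepsilon .$$

*(b) Suppose that $nh_1=O(\log n)$. There are a model with linear $m$ and a class $\mathbb G$, satisfying Assumptions 1, 5 and 6(i), for which $P(\|\hat g_n-g_0\|>\delta)\to1$ for some $\delta>0$.*

If (3.2) fails, then (a) or (b) applies along some subsequence. This gives our main result.

**Corollary 3.5.** *Under Assumptions 2–4, the estimator $\hat g_n$ is consistent for every model and class satisfying Assumptions 1, 5 and 6 if and only if (3.2) holds.*

*Suppose further that $nh_1\to\infty$, and restrict attention to uniformly continuous error densities and to classes with slopes bounded away from zero. Then the necessary and sufficient condition is $n^2h_1^2h_2\to\infty$.*

For example, $h_1=n^{-0.1}$ and $h_2=n^{-1.5}$ give consistency, although both earlier theorems exclude this choice. Conversely, Gaussian kernels with $h_1=n^{-0.9}$ and $h_2=n^{-0.4}$ are allowed by both, and Theorem 3.4(a) with $m(t)=t$ contradicts their conclusion. The gap in Bhaumik et al. (2015) is in the proof of their Theorem 3.4. It uses a fixed positive lower bound for $K_1\{(t_i-g(s_j))/h_1\}$, although the range of the argument grows without bound.

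## 4. Rates of convergence

We measure the error of alignment by
$$\mathcal E(g)=\int_c^d\{m(g(s))-m(g_0(s))\}^2f_2(s)\,ds .$$

**Assumption 7.** We have $g_0([c,d])=[a,b]$ and $\inf_{(a,b)}f_1>0$, the density $f_2$ is bounded, and $m$ is Hölder continuous on $[a,b]$ with exponent $\alpha\in(0,1]$.

No smoothness is required of $g_0$.

**Theorem 4.1.** *Let Assumptions 1–4, 6(ii) and 7 hold, together with (3.2). Suppose that the kernels have finite second moments and that $q(0)-q(u)\asymp\min(u^2,1)$. Then*
$$\mathcal E(\hat g_n)=O_P(\rho_n+h_1^{2\alpha}+h_2^2).$$
*For $h_1=(\log n/n)^{1/(4\alpha+1)}$ and $h_2=h_1^\alpha$, this is $O_P\{(\log n/n)^{2\alpha/(4\alpha+1)}\}$.*

By (3.1), the condition on $q$ holds for any common error density that is absolutely continuous with a square integrable derivative.

The measure $L_n$ rewards locations at which the first sample happens to be tightly concentrated. Subtracting a self-matching term removes this reward and improves the rate. The correction is the kernel score of Gneiting and Raftery (2007). Alquier and Gerber (2024) use a related criterion for robust regression.

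Divide $[a,b]$ into $k_n=\lceil(n/\log n)^{1/(2\alpha+1)}\rceil$ equal cells. Let the weights $w_i(x)$ be equal and sum to one over the $t_i$ in the cell containing $x$, and vanish for all other $i$. With $K_2$ the standard normal density, define
$$\tilde L_n(g)=\frac1{n_2}\sum_j\Big\{\sum_iw_i(g(s_j))K_2(Y_i-Y'_j)-\frac12\sum_{i,i'}w_i(g(s_j))\,w_{i'}(g(s_j))K_2(Y_i-Y_{i'})\Big\}.$$
Let $\mathbb S_n$ consist of the non-decreasing functions that are constant on each of $n$ equal subintervals of $[c,d]$ and take values among the midpoints of the cells. Let $\tilde g_n$ maximize $\tilde L_n$ over $\mathbb S_n$.

**Theorem 4.2.** *Let Assumptions 3 and 7 hold. Suppose that the two samples have a common error distribution, which need not have a density or any moments. Then*
$$E\,\mathcal E(\tilde g_n)\le C(\log n/n)^{2\alpha/(2\alpha+1)},$$
*uniformly over $g_0$ and over all $m$ with a given Hölder constant.*

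*Conversely, take uniform designs on $[0,1]$, standard normal errors and Hölder constant one. Then every estimator has maximum risk at least $C^{-1}n^{-2\alpha/(2\alpha+1)}$.*

Finally, we convert the error of alignment into an error for the transformation itself.

**Theorem 4.3.** *Let Assumption 7 hold, and let $g_0(s_1)$ have a density bounded away from zero and infinity on $[a,b]$. Let $g:[c,d]\to[a,b]$ be non-decreasing, with $\mathcal E(g)\le\rho$ for a sufficiently small $\rho>0$.*

*(a) If the oscillation of $m$ on every subinterval $I$ is at least $C^{-1}|I|^\gamma$, then*
$$\|g-g_0\|\le C'\rho^{\alpha^2/\{\gamma(1+\alpha)(1+2\alpha)\}} .$$

*(b) If $\alpha=1$ and $m$ consists of finitely many monotone pieces with $|m'|$ bounded away from zero, then $\int(g-g_0)^2f_2\le C'\rho$.*

Part (a) applies to almost every Brownian path, for any $\alpha<1/2<\gamma$. Part (b) covers curves with finitely many sharp peaks and valleys. For such curves, the $L_2$ errors of $\hat g_n$ and $\tilde g_n$ are $O_P\{(\log n/n)^{1/5}\}$ and $O_P\{(\log n/n)^{1/3}\}$, respectively.

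## 5. Discussion

The bandwidths that suffice to evaluate the measure of alignment at one transformation do not suffice to maximize it. Condition (3.2) is the exact requirement for maximization. Our counterexamples use infinite-dimensional classes. They do not concern the splines with a fixed number of knots used in the earlier simulations.

Dispensing with compactness also helps computation. When $D_n(g)>0$, the inequality $L_n(g)\ge\theta$ is equivalent to $N_n(g)-\theta D_n(g)\ge0$, and this expression is a sum of functions of the individual values $g(s_j)$. Dynamic programming and bisection in $\theta$ therefore find the global maximum over monotone grid-valued maps to any prescribed accuracy. The criterion $\tilde L_n$ is itself additive.

We do not claim that the exponents in Theorems 4.1 and 4.3(a) are optimal. The estimator $\tilde g_n$ requires knowledge of $\alpha$ and a common error distribution. Adaptation to $\alpha$ and dependent errors are left open.

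## Appendix: Proof of theoretical results

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ denote inequalities up to constant factors. The suprema over $\mathbb M_\beta$ are measurable, since these classes have countable subclasses that are sequentially dense for pointwise convergence. We use the Bernstein, bounded differences and Efron–Stein inequalities (Boucheron et al., 2013). We also use Theorem 2.7.5 and Lemma 3.4.2 of van der Vaart and Wellner (1996), which read as follows.

**(F1)** For any probability measure $P$, the monotone functions $\mathbb R\to[0,1]$ satisfy $\log N_{[\,]}(\varepsilon,L_2(P))\le C/\varepsilon$, with $C$ universal.

**(F2)** Suppose that $Pf^2<\delta^2$ and $|f|\le B$ for all $f\in\mathcal F$. Put $J=\int_0^\delta\{1+\log N_{[\,]}(\varepsilon,\mathcal F,L_2(P))\}^{1/2}d\varepsilon$. The empirical measure $P_k$ of $k$ independent observations satisfies
$$E\sup_{f\in\mathcal F}|P_kf-Pf|\lesssim \frac J{\sqrt k}+\frac{BJ^2}{\delta^2k}.$$

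**Proof of Theorem 3.1.** We use a classical iteration argument; compare the proof of Theorem 2.1 in Bhaumik and Sengupta (2017). Let $\phi$ be a non-decreasing map of a compact interval into itself, with $m\circ\phi=m$. The iterates $\phi^k(x)$ are monotone in $k$, so they converge to some $x^*$. If $y$ lies between $x$ and $\phi(x)$, then $\phi^k(y)$ lies between $\phi^k(x)$ and $\phi^{k+1}(x)$. Hence $m(y)=m(\phi^k(y))\to m(x^*)$. Thus $m$ is constant between $x$ and $\phi(x)$. If $m$ is nowhere constant, $\phi$ must be the identity.

(a) Let $s_0$ be a point of agreement in the interval $S=S_g\cap S_{g_0}$. Let $J\subset S$ be a closed interval with $s_0$ as an endpoint. The intervals $g(J)$ and $g_0(J)$ are nested. The function $m$ is nowhere constant on either, because $m\circ g=m\circ g_0$ on $J$. Applying the preceding argument to $g\circ g_0^{-1}$ or $g_0\circ g^{-1}$ on the larger interval gives $g=g_0$ on $J$, and hence on $S$.

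At the right endpoint $s$ of $S$, either $s=d$ or $g(s)=g_0(s)=b$. So $s$ is the right endpoint of both $S_g$ and $S_{g_0}$. The left endpoint is treated in the same way.

(b) Put $\bar g(s)=g(s+)$ for $s<d$, and $\bar g(d)=g(d-)$. Taking limits through a set of full measure gives $m\circ\bar g=m\circ g_0$ everywhere. The iteration argument for $\bar g\circ g_0^{-1}$ gives $\bar g=g_0$. Monotonicity of $g$ and continuity of $g_0$ then give $g=g_0$ on $(c,d)$.

For the converse, compose $g_0$ with a non-trivial increasing homeomorphism that is the identity outside the interval of constancy. The distribution of the data is unchanged. $\square$

**Proof of Theorem 3.2.** It suffices to treat $N_n$. Indeed, $D_n$ is the statistic $N_n$ of the model with $m=0$, $h_2=1$, $K_2=1_{[-1/2,1/2]}$ and errors having a triangular density on $[0,1/2]$. In that model $\lambda_n=(nh_1)^2$, and the first term of $\rho_n$ dominates the second. In every case we may assume $\lambda_n\ge1$, which implies $nh_1\ge1$.

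Put $\chi(z)=(1-|z|)_+$ and $H_r=2H((|r|-1)_+)$ for $r\in\mathbb Z$, so that $\sum_rH_r<\infty$. We have $K_1=\sum_rK_1\chi(\cdot-r)$. The $r$th term is $H_r$ times a translate of a function $K$ that is 1-Lipschitz, takes values in $[0,1]$ and vanishes outside $[-1,1]$. Each $\mathbb M_\beta$ is invariant under the addition of constants. We may therefore replace $K_1$ by such a function $K$, provided that our bounds are uniform in $K$.

Let $E_2$ denote expectation given the first sample. Lemma A.1 below bounds $N_n-E_2N_n$ as required in all three parts. It remains to study
$$E_2N_n(g)=\int G(g(s),m(g_0(s)))f_2(s)\,ds,$$
where
$$G(x,w)=\frac1{n_1h_1}\sum_iK\Big(\frac{t_i-x}{h_1}\Big)\psi(Y_i-w),\qquad \psi(y)=\int K_2(z)f_{\epsilon_2}(y-h_2z)\,dz\le M_f .$$
The variable $G(x,w)$ is an average of independent terms of size $O(1/h_1)$ and variance $O(1/h_1)$. It vanishes for $x\notin[a-1,b+1]$, and is Lipschitz in $x$ with constant $M_fn^2$.

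(a) Bernstein's inequality on a grid of mesh $n^{-3}$ gives, for each fixed $w$,
$$E\sup_x|G(x,w)-EG(x,w)|\lesssim\sqrt{\log n/(nh_1)} .$$
Set $w=m(g_0(s))$ and integrate against $f_2(s)$.

(b) For $g\in\mathbb M_\beta$, the variable $g(s_1)$ has density at most $M_f/\beta$. Hence
$$E_2N_n(g)\le\frac{M_f}\beta\int\sup_wG(x,w)\,dx\le \frac{2M_f^2}\beta .$$

(c) Similarly,
$$\sup_{g\in\mathbb M_\beta}|E_2N_n(g)-EN_n(g)|\le\frac{M_f}\beta\int\sup_{|w|\le\|m\|}|G(x,w)-EG(x,w)|\,dx .$$
The modulus of continuity $\omega$ of $f_{\epsilon_2}$ also bounds that of $\psi$. Using a grid of mesh $\delta$ in $w$, the expectation of the right side is $\lesssim\omega(\delta)+(1+\|m\|/\delta)(nh_1)^{-1/2}$. Let $n\to\infty$ and then $\delta\to0$. $\square$

**Lemma A.1.** *With $K_1$ replaced by $K$ as above, and with $h_1,h_2\le1\le\lambda_n$,*
$$E\sup_{g\in\mathbb M_0}|N_n(g)-E_2N_n(g)|\lesssim\Big\{\frac1{nh_1}+\frac{\log(2\lambda_n)}{\lambda_n}\Big\}^{1/2}.$$

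**Proof.** Cover $[a,b]$ by $O(1/h_1)$ disjoint cells $I_k$ of length $h_1$. Define
$$F_k(y)=\frac1{n_1h_1h_2}\sum_{i:\,t_i\in I_k}K_2\Big(\frac{Y_i-y}{h_2}\Big),\qquad A_k=\int F_k,\qquad T_k=\sup_yF_k(y),$$
and put $\tau=1+\log(2\lambda_n)/(nh_1h_2)$. The square of the asserted bound is $\tau/(nh_1)$, which is at most 2.

*Step 1: sorting the cells.* The variable $n_1h_1A_k$ is binomial with mean $O(nh_1)$, and $nh_1\ge1$. Hence $EA_k^4\lesssim1$.

Let $Q_k$ be the largest number of responses $Y_i$ with $t_i\in I_k$ that lie in a closed interval of length $2h_2$. Since $K_2(z)\le\sum_rH_r1\{|z-r|\le1\}$, we have $T_k\lesssim Q_k/(nh_1h_2)$. If $Q_k\ge z$ for an integer $z\ge2$, then some observation in the cell has $z-1$ others in the cell with responses within $2h_2$ of its own. With $\nu=4M_f^2nh_1h_2$, it follows that
$$P(Q_k\ge z)\le M_fnh_1\frac{\nu^{z-1}}{(z-1)!}\lesssim\lambda_n\frac{\nu^{z-2}}{(z-2)!}\lesssim\lambda_ne^{e\nu-z}.$$
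Thus $EQ_k^4\lesssim\{\nu+\log(2\lambda_n)\}^4$, and so $ET_k^4\lesssim\tau^4$.

Define the *level* of $I_k$ as the least integer $\ell\ge0$ with $A_k\le2^\ell$ and $T_k\le2^\ell\tau$. By Markov's inequality, the number $M_\ell$ of cells of level $\ell$ satisfies
$$EM_\ell\lesssim16^{-\ell}/h_1. \tag{A.1}$$

*Step 2: a single level.* Condition on the first sample, and fix $\ell$ with $M_\ell\ge1$. Put
$$F(x,y)=\frac1{n_1h_1h_2}\sum K\Big(\frac{t_i-x}{h_1}\Big)K_2\Big(\frac{Y_i-y}{h_2}\Big),$$
where the sum is over the $t_i$ in cells of level $\ell$. These cells contribute $n_2^{-1}\sum_jF(g(s_j),Y'_j)$ to $N_n(g)$.

Let $B(x,y)$ be the sum of $F_k(y)$ over the cells of level $\ell$ within distance $h_1$ of $x$. There are at most four such cells. Moreover, $B$ vanishes unless $x$ lies in a set $U$ of measure at most $3M_\ell h_1$, the $h_1$-neighbourhood of the cells of level $\ell$. We have $0\le F\le B\le2^{\ell+2}\tau$ and $|\partial F/\partial x|\le B/h_1$.

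Now $\int F_k^2\le T_kA_k$, and the density of $Y_1'$ given $s_1$ is at most $M_f$. Therefore
$$E_2\{B(x,Y_1')^2\mid s_1\}\le\sigma^2:=16M_f4^\ell\tau\qquad\text{for every }x. \tag{A.2}$$

Put $\Phi(x)=|U\cap(-\infty,x]|/h_1$. The functions $\Phi\circ g$ are monotone, with values in $[0,3M_\ell]$. By (F1), they are covered by $\exp(CM_\ell/\varepsilon)$ brackets $[u,v]$ of size $\varepsilon$ in $L_2(f_2)$. If $\Phi\circ g$ and $\Phi\circ\bar g$ lie in the same bracket, then
$$|F(g(s),y)-F(\bar g(s),y)|\le\frac1{h_1}\int_{\{x\in U:\ u(s)\le\Phi(x)\le v(s)\}}B(x,y)\,dx .$$
The domain of integration has measure at most $h_1\{v(s)-u(s)\}$. By Minkowski's inequality and (A.2), the right side has norm at most $\sigma\varepsilon$ in $L_2$ of the law of $(s_1,Y_1')$.

The functions $(s,y)\mapsto F(g(s),y)$ are therefore covered by $\exp(CM_\ell/\varepsilon)$ brackets of size $2\sigma\varepsilon$. Apply (F2) with $\delta=2\sigma$, for which $J\lesssim\sigma\sqrt{M_\ell}$. The conditional expectation of the supremum of the centred contribution of level $\ell$ is then
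$$\lesssim2^\ell\big\{\sqrt{\tau M_\ell/n}+\tau M_\ell/n\big\}.$$

*Step 3: summing the levels.* Take expectations, and use Jensen's inequality and (A.1). The total is
$$\lesssim\sum_{\ell\ge0}\Big\{2^{-\ell}\sqrt{\frac\tau{nh_1}}+8^{-\ell}\frac\tau{nh_1}\Big\}\lesssim\sqrt{\frac\tau{nh_1}} .\qquad\square$$

**Proof of Theorem 3.3.** Write $\bar q=q(0)-q$ and $\Delta_g=m\circ g_0-m\circ g$. Put
$$p_n(x)=\int K_1(z)f_1(x+h_1z)\,dz,\qquad R_n(g)=\int p_n(g(s))\,\bar q(\Delta_g(s))f_2(s)\,ds .$$
A change of variables gives $ED_n(g)=\int p_n(g)f_2\le M_f$ and
$$q(0)ED_n(g)-EN_n(g)=\iiint K_1(z)K_2(z')f_1(g(s)+h_1z)\,\bar q(\Delta_g(s)+e)f_2(s)\,dz\,dz'\,ds, \tag{A.3}$$
where $e=m(g(s))-m(g(s)+h_1z)+h_2z'$. By the uniform continuity of $m$ and $q$, the right side is $R_n(g)+o(1)$, uniformly in $g$.

We have $R_n(g_0)=0$ and $ED_n(g_0)\to\int f_1(g_0)f_2>0$. Theorem 3.2(a), or 3.2(c) for the last assertion, therefore gives $L_n(g_0)\overset P\to q(0)$ and $\sup_{\mathbb G}D_n=O_P(1)$. Consequently
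$$q(0)D_n(\hat g_n)-N_n(\hat g_n)\le\{q(0)-L_n(g_0)+1/n\}D_n(\hat g_n)=o_P(1). \tag{A.4}$$
A second application of Theorem 3.2 gives $R_n(\hat g_n)\overset P\to0$.

It remains to prove a deterministic statement. If $g_n\in\mathbb G$ and $R_n(g_n)\to0$ along a subsequence, then $g_n\to g_0$ uniformly on $S_{g_0}$ along a further subsequence.

In case (i), pass to a uniform limit $g\in\mathbb G$. Whenever $g(s)\in(a,b)$, we have $p_n(g_n(s))\to f_1(g(s))>0$. Fatou's lemma and Assumption 5 give $\Delta_g=0$ almost everywhere on $S_g$, and hence everywhere on $S_g$ by continuity. Now apply Theorem 3.1(a).

In case (ii), $K_1(0)>0$ implies that $p_n$ is bounded away from zero on $[a,b]$, uniformly for large $n$. By Helly's selection theorem, pass to a pointwise limit $g$. Then $\Delta_g=0$ almost everywhere, and Theorem 3.1(b) gives $g=g_0$ on $(c,d)$. The $g_n$ are monotone with values in $[g_0(c),g_0(d)]$, and $g_0$ is continuous. The convergence is therefore uniform on $[c,d]$. $\square$

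**Proof of Theorem 3.4.** Let $f_\circ(t)=6t(1-t)$ on $[0,1]$. Let $g_1$ be the polygon through $(0,0)$, $(0.3,0.4)$, $(0.7,0.8)$ and $(1,1)$, so that $\|g_1-g_0\|=0.1$. Write $D(g)=\int f_1(g)f_2$.

**Part (a).** Fix a continuous density $f_*$ that is positive exactly on $(0.48,0.52)$. Take
$$f_1=f_2=\eta f_\circ+(1-\eta)f_*,\qquad0<\eta\le1/2 .$$
Constants in this part do not depend on $\eta$. We have $D(g_1)\lesssim\eta$. There is also $\delta\in(0,0.05)$ such that $D(g)\gtrsim1$ whenever $\|g-g_0\|\le\delta$. By Theorem 3.2(c) and the uniform continuity of $f_1$, we have $\sup_{\mathbb G}|D_n-D|\overset P\to0$.

Choose $\Lambda\ge1$ with $\lambda_n\le\Lambda$, and define $h$ by $n^2h^2h_2=\Lambda$. Then $h\ge h_1$, and $h\to0$ by Assumption 4.

*Upper bound near $g_0$.* Let $N_n^*$ be the statistic $N_n$ with time kernel $\chi$ and time bandwidth $2h$. The inequality
$$K_1(z)\le2\sum_rH_r\,\chi\{(z-r)h_1/(2h)\}$$
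gives $\sup_{\mathbb G}N_n\lesssim(h/h_1)\sup_{\mathbb M_{1/2}}N_n^*$. By Theorem 3.2(b) and Markov's inequality,
$$\sup_{g\in\mathbb G:\ \|g-g_0\|\le\delta}L_n(g)\le\frac C\varepsilon\,\frac h{h_1} \tag{A.5}$$
with probability at least $1-\varepsilon-o(1)$.

*Lower bound near $g_1$.* Put $\ell=h/\sqrt\eta$. Consider the intervals $J_k=0.49+[6k\ell,(6k+1)\ell]$ contained in $[0.49,0.51]$. Their number is $\asymp1/\ell$. Fix a bounded set $B$ of positive measure on which $K_2$ is bounded away from zero. Let $X_k$ count the pairs $(i,j)$ with
$$s_j\in J_k,\qquad t_i\in J_k+0.1,\qquad (Y_i-Y'_j)/h_2\in B .$$
We have $f_2\asymp1$ on $J_k$ and $f_1\asymp\eta$ on $J_k+0.1$. Since $q$ is continuous and positive, $EX_k\asymp n^2\ell^2\eta h_2\asymp1$. Separating pairs of pairs according to their shared indices gives
$$EX_k^2\le EX_k+(EX_k)^2+O(n^3\ell^3h_2^2).$$
Here $n^3\ell^3h_2^2=(\Lambda/\eta)^{3/2}h_2^{1/2}\to0$. Thus $P(X_k\ge1)\ge(EX_k)^2/EX_k^2\gtrsim1$.

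Let $V$ be the number of $k$ with $X_k\ge1$. Resampling one observation lowers $V$ by at most one, and only if that observation belongs to a counted pair. The Efron–Stein inequality gives $\operatorname{Var}V\le2\sum_kEX_k\lesssim1/\ell$. Hence $V\gtrsim1/\ell$ with probability tending to one.

For each $k$ with $X_k\ge1$, choose one counted pair and add the vertex $(s_j,t_i)$ to the polygon $g_1$. Call the resulting polygon $g^*$. The new vertices are within $\ell$ of $g_1$ vertically, and at least $5\ell$ apart horizontally. For large $n$, therefore, $g^*\in\mathbb G$ and $\|g^*-g_1\|\le\ell$. With probability tending to one, $D_n(g^*)\lesssim\eta$ and
$$N_n(g^*)\gtrsim\frac{K_1(0)V}{n^2h_1h_2}\gtrsim\sqrt\eta\,\frac h{h_1}.$$
Thus $L_n(g^*)\gtrsim\eta^{-1/2}h/h_1$. For small enough $\eta$, this exceeds the bound in (A.5) by more than one. Part (a) follows.

**Part (b).** Choose $R$ so that $9\int_{|z|>R}K_1\le p/3$, where $p=P(|\epsilon_{11}|\le1/4)$. A model on $[0,T]$ with bandwidth $h_1$ is equivalent, by rescaling time, to a model on $[0,1]$ with bandwidth $h_1/T$. We may therefore work on $[0,1]$ and assume that $nh_1\le(\log n)/(24R)$.

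Take $f_1=f_2=f_\circ$ and $m(t)=t/4$. The summand $h_1^{-1}K_1\,h_2^{-1}K_2$ of $N_n(g_0)$ has second moment $O(1/(h_1h_2))$, and has bounded conditional mean given either of its two observations. Hence
$$\operatorname{Var}N_n(g_0)\lesssim 1/n+1/(n^2h_1h_2),$$
and the same bound holds for $D_n(g_0)$. By (A.3),
$$L_n(g_0)\overset P\to q(0)=(4\pi)^{-1/2}<0.29. \tag{A.6}$$

*Step 1: favourable locations.* Call $i$ *good* if $|\epsilon_{1i}|\le1/4$, and *bad* otherwise. Let $W^+(x)$ and $W^-(x)$ be the sums of $K_1\{(t_i-x)/h_1\}$ over the good and the bad indices, and put $W=W^++W^-$. Define
$$U(x)=\frac{W^+(x)-9W^-(x)}{n_1h_1}-\frac p3f_\circ(x),\qquad\Gamma=\{x\in(0,1):U(x)>0\}.$$
The set $\Gamma$ is open. We claim that it meets any fixed non-degenerate compact interval $J\subset(0,1)$ with probability tending to one.

Let $A_x$ be the event that no bad index has $|t_i-x|\le Rh_1$. For large $n$,
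$$P(A_x)\ge(1-3Rh_1)^n\ge e^{-6Rnh_1}\ge n^{-1/4}.$$
Given $A_x$, the pairs $(t_i,\epsilon_{1i})$ are independent, each conditioned on an event of probability $1-O(h_1)$. The choice of $R$ gives $E\{U(x)\mid A_x\}\ge pf_\circ(x)/3-o(1)$, uniformly on $J$. Hence $\Xi=\int_JU(x)_+\,dx$ satisfies $E\Xi\gtrsim n^{-1/4}$.

Changing one observation changes $\Xi$ by at most $18/n_1$, so $\operatorname{Var}\Xi\lesssim1/n$. Chebyshev's inequality gives $P(\Xi=0)\to0$, proving the claim.

*Step 2: the class.* By the claim and a diagonal argument, there are integers $k_n\to\infty$ for which the following event has probability tending to one: each block $B_l=((l-1)/k_n,\,l/k_n)$, $l\le k_n$, contains at least $\sqrt n$ of the $s_j$, and each $g_1(B_l)$ meets $\Gamma$.

On this event, choose by a fixed rule open intervals $V_l\subset g_1(B_l)\cap\Gamma$ on which $W$ varies by a factor of at most two. Choose also a strictly increasing polygon $g^*$ that agrees with $g_1$ at the points $l/k_n$ and sends the $s_j$ in $B_l$ into $V_l$. Then $\|g^*-g_1\|\le2/k_n$. The function $g^*$ depends only on the $\sigma$-field $\mathcal F$ generated by the times and the labels good and bad.

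Take constants $\Lambda_n$ so large that, with probability tending to one, the slopes of $g^*$ lie in $[1/\Lambda_n,\Lambda_n]$. Let $\mathbb G_n$ consist of the maps of $[0,1]$ onto itself that have difference quotients in this range and lie within $2/k_n$ of $g_1$. Put
$$\mathbb G=\{g_0,g_1\}\cup\bigcup_{n:\,k_n\ge40}\mathbb G_n .$$
Each $\mathbb G_n$ is compact, and these sets shrink to $g_1$. Thus $\mathbb G$ is a compact subset of $\mathbb G_0$. Every member other than $g_0$ is at distance at least $0.05$ from $g_0$.

*Step 3: the value at $g^*$.* Write
$$v_{ij}=K_1\Big(\frac{t_i-g^*(s_j)}{h_1}\Big),\qquad W_j=\sum_iv_{ij},\qquad W_\bullet=\sum_jW_j,\qquad Z_{ij}=\frac1{h_2}K_2\Big(\frac{Y_i-Y_j'}{h_2}\Big).$$
Then $L_n(g^*)=W_\bullet^{-1}\sum_{i,j}v_{ij}Z_{ij}$. By construction, good indices carry at least $0.9$ of each $W_j$, and $\max_jW_j/W_\bullet\le2/\sqrt n$. Also $n_2^{-1}\sum_jf_\circ(g^*(s_j))\overset P\to D(g_1)>0$. The definition of $\Gamma$ therefore gives $W_\bullet\gtrsim n^2h_1$ with probability tending to one.

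Condition on $\mathcal F$ and the first sample. For good $i$ we have $|Y_i-m(s_j)|\le1/2$. The conditional mean of $L_n(g^*)$ is thus at least
$$0.9f_{\epsilon_2}(1/2)-o(1)>0.316-o(1).$$
The terms with different $j$ are conditionally independent. Given $\mathcal F$ alone, all the responses are independent with bounded densities. Hence $E(Z_{ij}Z_{i'j}\mid\mathcal F)\lesssim1$ for $i\ne i'$, and $E(Z_{ij}^2\mid\mathcal F)\lesssim1/h_2$. The conditional variance of $L_n(g^*)$ therefore has $\mathcal F$-conditional expectation
$$\lesssim\frac{\max_jW_j}{W_\bullet}+\frac1{h_2W_\bullet},$$
which tends to zero in probability by Assumption 4. So $L_n(g^*)>0.31$ with probability tending to one. Together with (A.6), this gives $P(\hat g_n=g_0)\to0$. $\square$

**Proof of Theorem 4.1.** Put $\delta_n=h_1^{2\alpha}+h_2^2$. The condition on $q$ implies
$$\bar q(u)\lesssim\bar q(u+e)+e^2,\qquad\bar q(e)\lesssim e^2 .$$
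In (A.3), we have $e^2\lesssim|h_1z|^{2\alpha}+(h_2z')^2$ wherever the integrand is non-zero. Consequently
$$R_n(g)\lesssim q(0)ED_n(g)-EN_n(g)+\delta_n,\qquad 0\le q(0)ED_n(g_0)-EN_n(g_0)\lesssim\delta_n .$$
Theorem 3.2(a) gives $q(0)-L_n(g_0)=O_P(\rho_n+\delta_n)$. The inequality in (A.4) and Theorem 3.2(a) then give $R_n(\hat g_n)=O_P(\rho_n+\delta_n)$. Finally, $\mathcal E(g)\lesssim R_n(g)$, because $\Delta_g$ is bounded and $p_n$ is bounded below on $[a,b]$.

For the stated bandwidths, $\log n/(nh_1)=h_1^{4\alpha}$ and $\lambda_n=(\log n)^2h_1^{-7\alpha}$. Thus $\rho_n+\delta_n\asymp h_1^{2\alpha}$. $\square$

**Proof of Theorem 4.2.** Let $\Psi(y)\in L_2(\mathbb R)$ be the normal density with mean $y$ and variance $1/2$. Then $\langle\Psi(y),\Psi(y')\rangle=K_2(y-y')$ and $\|\Psi(y)\|_2\le1$. Put
$$\hat\theta(x)=\sum_iw_i(x)\Psi(Y_i),\qquad\theta(x)=E\Psi(m(x)+\epsilon_{11}).$$
Expanding the square shows that $\tilde g_n$ minimizes $\sum_j\|\hat\theta(g(s_j))-\Psi(Y_j')\|_2^2$ over $\mathbb S_n$.

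The function $\theta(x)$ is the translate by $m(x)$ of a fixed smooth density. That density has a non-zero derivative in $L_2$ and is not periodic. As the range of $m$ is bounded,
$$\|\theta(x)-\theta(x')\|_2\asymp|m(x)-m(x')|. \tag{A.7}$$

Put $\zeta_n=k_n\log n/n$, so that $k_n^{-2\alpha}\le\zeta_n$. Outside an event of probability $O(1/n)$, every cell contains $\gtrsim n/k_n$ of the $t_i$. Condition on the times, and consider a cell with $\nu$ points. The distance of $\hat\theta$ from its conditional mean has expectation at most $\nu^{-1/2}$ and bounded differences $2/\nu$. The conditional mean is within $O(k_n^{-\alpha})$ of $\theta$ at the midpoint, by (A.7). Thus, with probability $1-O(1/n)$,
$$\|\hat\theta(x)-\theta(x)\|_2^2\lesssim\zeta_n\quad\text{at every midpoint }x. \tag{A.8}$$

Now condition on the first sample. Define
$$\ell_j(g)=\|\hat\theta(g(s_j))-\Psi(Y'_j)\|_2^2-\|\theta(g_0(s_j))-\Psi(Y'_j)\|_2^2 .$$
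Since the two error distributions coincide, $\ell_j(g)$ has mean
$$e(g)=\int\|\hat\theta(g(s))-\theta(g_0(s))\|_2^2f_2(s)\,ds .$$
It is bounded by 8, and its second moment is at most $16e(g)$. The class $\mathbb S_n$ has at most $(n+1)^{k_n}$ members. By Bernstein's inequality and a union bound, with probability $1-O(1/n)$,
$$\Big|\frac1{n_2}\sum_j\ell_j(g)-e(g)\Big|\le\frac{e(g)}2+C\zeta_n\qquad\text{for all }g\in\mathbb S_n .$$
Hence $e(\tilde g_n)\le3\min_{\mathbb S_n}e+4C\zeta_n$. By (A.7) and (A.8), it follows that $\mathcal E(\tilde g_n)\lesssim\min_{\mathbb S_n}\mathcal E+\zeta_n$.

On all but at most $k_n$ of the $n$ subintervals of $[c,d]$, the function $g_0$ stays in a single cell. Rounding $g_0$ therefore gives $\min_{\mathbb S_n}\mathcal E\lesssim k_n^{-2\alpha}+k_n/n\lesssim\zeta_n$. Since $\mathcal E$ is bounded, the upper bound follows.

For the lower bound, divide $[0,1]$ into $k=\lceil n^{1/(2\alpha+1)}\rceil$ equal intervals $I_l$. Let $m$ be continuous, with slopes alternately $k^{1-\alpha}$ and $-k^{1-\alpha}$ on these intervals. Its Hölder constant is one. For $\omega\in\{0,1\}^k$, define
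$$g_\omega(s)=s+\tfrac12\omega_l\operatorname{dist}(s,\partial I_l),\qquad s\in I_l .$$
Each $g_\omega$ is strictly increasing and maps every $I_l$ onto itself. Changing $\omega_l$ changes $m\circ g_\omega$ only on $I_l$, by a function of squared $L_2$ norm $k^{-1-2\alpha}/48$. The corresponding Kullback–Leibler divergence is at most $1/96$.

By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), a bounded divergence between neighbours forces every estimator of $\omega$ to make $\gtrsim k$ errors in expectation, for some $\omega$. Given an estimator $g$ of the transformation, estimate $\omega_l$ by the nearer of the two candidates to $m\circ g$ in $L_2(I_l)$. Each error contributes $\gtrsim k^{-1-2\alpha}$ to $\mathcal E(g)$. The maximum risk is thus $\gtrsim k^{-2\alpha}$. $\square$

**Proof of Theorem 4.3.** Put $\phi=g\circ g_0^{-1}$ and $\Delta=m\circ\phi-m$. Then $\int_a^b\Delta^2\lesssim\rho$.

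(a) Let $\ell=\rho^{1/(2\alpha+1)}$, and divide $[a,b]$ into cells with lengths between $\ell$ and $2\ell$. Each cell contains a point $x'$ with $|\Delta(x')|\lesssim\ell^\alpha$. Define $\bar\phi$ to equal $\phi(x')$ throughout that cell. Then $\bar\phi$ is a non-decreasing map of $[a,b]$ into itself, and $\|m\circ\bar\phi-m\|\lesssim\ell^\alpha$.

Fix $x$, and let $J_k$ be the closed interval between $\bar\phi^k(x)$ and $\bar\phi^{k+1}(x)$. These intervals have disjoint interiors, and $\bar\phi^k(J_0)\subset J_k$. For any integer $p\ge1$, some $k<p$ has $|J_k|\le(b-a)/p$. The oscillation of $m$ on $J_0$ is therefore $\lesssim p\ell^\alpha+p^{-\alpha}$. Taking $p=\lceil\ell^{-\alpha/(1+\alpha)}\rceil$ gives
$$|\bar\phi(x)-x|=|J_0|\lesssim\ell^{\alpha^2/\{\gamma(1+\alpha)\}} .$$
Comparison with the points $x'$ of neighbouring cells gives $\|\phi-\mathrm{id}\|\le\|\bar\phi-\mathrm{id}\|+4\ell$. Necessarily $\gamma\ge\alpha$, so the last term is negligible.

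(b) Merge adjacent pieces on which $m$ moves in the same direction. By (a) with $\gamma=1$, we may assume that $\|\phi-\mathrm{id}\|$ is less than the length of every piece. If $x$ and $\phi(x)$ lie in the same piece, then $|\phi(x)-x|\lesssim|\Delta(x)|$. Otherwise they lie in adjacent pieces, separated by a turning point $u$.

The set $J=\{x:x<u<\phi(x)\}$ is empty or an interval with right endpoint $u$. On $J$, the functions $m\circ\phi$ and $m$ move in opposite directions. Thus $\Delta$ is monotone on $J$, with difference quotients bounded away from zero, and so $\int_J\Delta^2\gtrsim|J|^3$. For $x\in J$,
$$\phi(x)-u\lesssim|m(\phi(x))-m(u)|\lesssim|\Delta(x)|+|J| .$$
Hence $\int_J(\phi(x)-x)^2\,dx\lesssim\int_J\Delta^2$. The set $\{x:\phi(x)<u<x\}$ is treated in the same way. Summing over the turning points and changing variables completes the proof. $\square$
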